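# Convex Zones in the Theory of Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** The correlation between zone averages of two spatial variables depends on the zones. The trichotomy of Huang (2026) shows that connected zones drawn from the data can bring this correlation arbitrarily close to any value. It also shows that, for stationary fields, invariance over all mixtures of connected zone shapes characterizes the intrinsic correlation model. We strengthen both statements. (A) Data-dependent zonings: for $k\ge3$ zones of a square with prescribed weights, every correlation in $[-1,1]$ is attained exactly by connected polygons with $O(\log k)$ sides each, uniformly in the data. For equal weights, a bounded support density and generic data, every correlation is attained exactly by convex zones. (C) Data-independent zones: in dimension at least two, mixtures are unnecessary, and invariance over single parallelepipeds forces the model. In dimension one, single shapes do not suffice. This settles a question left open by Huang. In dimension at least two, moreover, constancy of the correlation under arbitrarily small convex perturbations of one zone forces the model at every lag occurring in that zone. We also characterize invariance over convex zones without stationarity.

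**Keywords:** modifiable areal unit problem; change of support; convex equipartition; power diagram; intrinsic correlation model

## 1 Introduction

### 1.1 The problem

Two variables $X$ and $Y$ defined at a fine spatial scale are often observed only through their averages over zones. The correlation $\rho_B$ of those averages may differ greatly from the fine-scale correlation $\rho$ (Gehlke & Biehl 1934; Openshaw & Taylor 1979). A natural precaution is to admit only geometrically simple zones. We ask how much of the dependence on the zoning survives this restriction.

### 1.2 What is known and what is missing

The Main Theorem of Huang (2026) has three parts. Part (A) says that unconstrained data-dependent zonings attain every zonal correlation, and that connected polygonal zonings of a square attain a dense set of values. Part (B) bounds $|\rho_B-\rho|$ in terms of the within-zone variance shares. Part (C) says that, for stationary fields, the correlation has one non-zero value over all connected zone shapes and their mixtures exactly under the intrinsic correlation model. Three questions remain.

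**Can connected zones attain every value exactly?** The connected zones in (A) only approximate the weights and the correlation. Their number of sides grows with the required precision.

**Does convexity remove the indeterminacy?** Those zones wind repeatedly across the domain, and the construction says nothing about convex zones.

**Does a single shape reveal a failure of invariance?** The necessity proof in (C) uses mixtures of two shapes, among them pairs of balls joined by thin tubes. The case of single shapes is explicitly left open after Corollary 8.12 of that paper.

### 1.3 Approach

For connected zones, we divide most of the domain proportionally with few cuts and correct all errors in a few small squares by a fixed-point argument. For convex zones, we view the centered zone means as complex numbers and use winding numbers to make the sum of their squares vanish. For invariance, we study the response of block covariances to removing two small caps from a convex zone, and to flattening a parallelepiped onto a line.

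### 1.4 Main results

The labels follow those of the trichotomy. Part (B) is left unchanged. Definitions are in Section 3.

**Main Theorem.** In (A1) and (A2), let the support measure $\mu$ have a density on the unit square, let $X,Y\in L^2(\mu)$, and let $k\ge3$. In (C1) and (C2), let $X,Y$ be jointly weakly stationary fields on $\mathbb R^q$, $q\ge2$, with continuous covariances and positive variances. Write $\rho(K)$ for the correlation of their means over $K$, wherever it is defined.

**(A1) Connected zones: exact values with few sides.** Suppose $X,Y$ satisfy no exact affine relation. For all positive weights $p_1,\dots,p_k$ with sum $1$ and every $\rho^*\in[-1,1]$, some zoning into connected polygons has exactly these weights and $\rho_B=\rho^*$. Each polygon has at most $c\log k$ sides, where $c$ is an absolute constant (Corollary 4.2).

**(A2) Convex zones: complete indeterminacy.** Suppose the density is bounded. For all $(X,Y)$ in a dense $G_\delta$ subset of $L^2(\mu;\mathbb R^2)$ and every $\rho^*\in[-1,1]$, some zoning into $k$ convex polygons of weight $1/k$ has $\rho_B=\rho^*$. The ratio of the two zonal variances can be prescribed at the same time (Theorem 5.4).

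**(C1) Single shapes characterize invariance.** The intrinsic correlation condition holds if and only if $\rho(K)$ is the same for all parallelepipeds $K$. For $q=1$ this is false, although every connected shape is then an interval (Theorem 6.4, Proposition 6.5).

**(C2) Invariance is locally rigid.** The function $\rho(\cdot)$ is constant on a non-empty open set $\mathcal U$ of convex bodies if and only if the intrinsic correlation condition holds at every lag in $\bigcup_{K\in\mathcal U}(K-K)$ (Theorem 6.2).

Statement (A2) extends neither to all weights nor to all data without an affine relation (Examples 5.5 and 5.6). Beyond the Main Theorem, Theorem 6.6 removes stationarity from the characterization of invariance.

**Completeness.** Apart from textbook analysis and topology, we use without proof only the four results stated in Section 3.3.

### 1.5 Organization

Section 2 discusses earlier work and Section 3 fixes the setting. Sections 4 and 5 prove (A1) and (A2). Section 6 treats data-independent zones, and Section 7 discusses implications and limitations.

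## 2 Related work

### 2.1 Division of measures

Huang (2026) obtains unconstrained zonings from the theorem of Dvoretzky, Wald & Wolfowitz (1951) and approximates them by serpentine lanes. We keep the idea of lanes. To bound the number of sides, we start instead from the interval theorem of Stromquist & Woodall (1985).

### 2.2 Convex equipartitions

Two planar measures can be divided simultaneously into $k$ equal convex parts (Bespamyatnikh, Kirkpatrick & Snoeyink 2000; Sakai 2002). Soberón (2012), Karasev, Hubard & Aronov (2014) and Blagojević & Ziegler (2014) extended this result using power diagrams and equivariant topology. Section 5 uses their framework, including iteration over the factors of $k$. The rank-one case of Theorem 5.3 is their equipartition theorem in another form.

Complex-valued measures appear in related partition problems in Simon (2014). Soberón (2017) observed that convex districts do not prevent partisan gerrymandering, which concerns the zone means of one variable.

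### 2.3 Change of support

It is classical that the intrinsic correlation model makes correlation independent of support (Wackernagel 2003). Vargas-Guzmán, Warrick & Myers (1999) and Oz & Deutsch (2002) study how correlation changes with support in other models. The closest converse is Theorem 8.11 of Huang (2026), which compares coefficients of a polynomial in a mixing proportion. We reuse that device in Theorem 6.6.

### 2.4 Position of this paper

To our knowledge, the bounded-complexity construction, the prescription of a non-singular zonal covariance up to scale by convex zones, and the single-shape converses are new.

## 3 Setting and preliminaries

### 3.1 Zonings

Let $D=(0,1)^2$, and let $\mu$ be a probability measure on $D$ with a density. A **zoning** is a family of disjoint sets $A_1,\dots,A_k$ that covers $D$ up to finitely many segments and has weights $p_j=\mu(A_j)>0$. For $Z\in L^1(\mu;\mathbb R^d)$ put
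$$
\bar z_j=\frac1{p_j}\int_{A_j}Z\,d\mu,\qquad \Sigma_B=\sum_jp_j(\bar z_j-\mathbb EZ)(\bar z_j-\mathbb EZ)^\top .
$$
For $Z=(X,Y)$, the matrix $\Sigma_B$ has diagonal entries $B_X,B_Y$ and off-diagonal entry $C_B$. When $B_XB_Y>0$, the zonal correlation is $\rho_B=C_B/\sqrt{B_XB_Y}$. We call $Z$ **non-degenerate** if $b\cdot Z$ is not almost surely constant for any $b\ne0$.

### 3.2 Random fields

Fields are real, centered and jointly measurable. Except in Section 6.4, they are jointly weakly stationary on $\mathbb R^q$, with continuous covariances and positive variances. Write
$$
C_1=C_{XX},\qquad C_2=C_{YY},\qquad C_\times(h)=\tfrac12\big(C_{XY}(h)+C_{XY}(-h)\big).
$$
Put $\lambda=C_2(0)/C_1(0)$ and $\rho=C_\times(0)/\sqrt{C_1(0)C_2(0)}$. The **intrinsic correlation condition at lag $h$** is
$$
C_\times(h)=\rho\sqrt\lambda\,C_1(h)\quad\text{and, if }\rho\ne0,\quad C_2(h)=\lambda C_1(h).\tag{3.1}
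$$
When no lag is named, it is required at all lags. For $\rho\ne0$ it is then the intrinsic correlation model. For $\rho=0$ it says that $C_\times=0$.

For a continuous even function $f$ and a bounded Borel set $K$, let
$$
Q_f(K)=\int_K\int_Kf(s-t)\,ds\,dt,
$$
and abbreviate $Q_{C_i}$ to $Q_i$. Then $Q_1,Q_2,Q_\times$ are the variances and the covariance of $\int_KX$ and $\int_KY$. Call $K$ **admissible** if $Q_1(K)Q_2(K)>0$. In that case
$$
\rho(K)=Q_\times(K)\big/\sqrt{Q_1(K)Q_2(K)} .
$$
For inadmissible $K$, Cauchy–Schwarz gives $Q_\times(K)=0$. Hence, if $\rho(K)=\rho_0$ for the admissible members of a class of sets, then
$$
Q_\times=\rho_0\sqrt{Q_1Q_2}\tag{3.2}
$$
on the whole class. When $\rho_0\ne0$ we put $C_0=C_\times/\rho_0$, so that (3.2) reads $Q_0=\sqrt{Q_1Q_2}$.

If (3.1) holds on $K-K$ and $K$ is admissible, substitution gives $\rho(K)=\rho$. Thus only necessity needs proof in (C1) and (C2).

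### 3.3 Results used without proof

Let $F_n$ be the space of ordered $n$-tuples of distinct points of $\mathbb R^2$, and let $W_n=\{x\in\mathbb R^n:\sum x_j=0\}$. The symmetric group $S_n$ acts on both by permutation.

- **(S1)** Given $n$ atomless finite measures on $[0,1]$ and $\alpha\in[0,1]$, some union of at most $n$ intervals carries the fraction $\alpha$ of each (Stromquist & Woodall 1985).
- **(S2)** Let $L\subseteq D$ be convex with $\mu(L)>0$, and let $a\in F_n$. There are offsets $c\in\mathbb R^n$ for which the cells $\{s\in L:a_i\cdot s+c_i>a_j\cdot s+c_j\text{ for all }j\ne i\}$ have equal mass (Aurenhammer, Hoffmann & Aronov 1998; see Blagojević & Ziegler 2014, Theorem 2.1).
- **(S3)** A continuous $G$-equivariant map $F_n\to W_n$ has a zero in two cases: $n$ is prime and $G$ is generated by an $n$-cycle; or $n=4$ and $G=S_4$. The second case is contained in Blagojević & Ziegler (2014, Theorem 1.2). The first follows from Blagojević, Lück & Ziegler (2015, Theorem 6.1), a result going back to F. Cohen: the mod-$n$ index of $F_n$ begins in degree $n$, while that of the sphere in $W_n$ contains a non-zero Euler class of degree $n-1$.
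- **(S4)** The fundamental group of $F_n/S_n$ is the braid group. It is generated by counterclockwise half-twists of two points, which are mutually conjugate.

## 4 Data-dependent zonings: connected zones

**Theorem 4.1 (exact indeterminacy with few sides).** Let $Z\in L^1(\mu;\mathbb R^d)$ be non-degenerate, and let $k\ge2$. Let $p_j>0$ and $v_j\in\mathbb R^d$ satisfy $\sum_jp_j=1$ and $\sum_jp_jv_j=0$. For all sufficiently small $\varepsilon\ge0$ there is a zoning into connected open polygons with
$$
\mu(A_j)=p_j,\qquad \bar z_j=\mathbb EZ+\varepsilon v_j\qquad(1\le j\le k).
$$
Each polygon has at most $c_d\log k$ sides, all parallel to the axes, where $c_d$ depends only on $d$.

*Proof.* Let $\nu=(1,Z)\mu$, and let $\psi:D\to\mathbb R^{d+1}$ be its Lebesgue density. By non-degeneracy, $\psi$ lies outside any given proper subspace on a set of positive area. We can therefore choose successively Lebesgue points $s_0,\dots,s_d$ of $\psi$, with distinct ordinates, such that the $\psi(s_l)$ form a basis. Let $R_l$ be the closed axis-parallel square of side $r$ centered at $s_l$. For small $r$, these squares lie in $D$ and have disjoint ranges of ordinates.

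*Step 1: proportional division outside the squares.* Let $D'=D\setminus\bigcup_lR_l$. Restrict the $2d+1$ measures $\mu$ and $Z_i^\pm\mu$ to $D'$ and project them to the horizontal axis. The projections are atomless.

Split the colors $1,\dots,k$ into a lower and an upper half. By (S1), at most $4d+2$ cuts divide all the projections in the ratio of the total weights of the two halves. Repeat within each part, using the restricted measures. After at most $\lceil\log_2k\rceil$ rounds, $D'$ is colored according to abscissa, and color $j$ has $\nu$-measure $p_j\nu(D')$.

At most one split per round involves both colors $j$ and $j+1$. Hence the set of abscissas of color at most $j$ has at most $(4d+2)\lceil\log_2k\rceil$ boundary points in $(0,1)$.

*Step 2: adjustable division of the squares.* Let $\mathcal T$ be the space of arrays $t=(t_{lj})$ with $\sum_jt_{lj}=0$ for each $l$, with the maximum norm. Put $\delta=\frac12\min_jp_j$. For $|t|\le\delta$, cut $R_l$ into vertical slices of relative widths $p_j+t_{lj}$, colored $1,\dots,k$ from left to right. If $E_j(t)$ is the whole set of color $j$, then
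$$
\Big|\nu(E_j(t))-p_j\nu(D)-r^2\sum_lt_{lj}\psi(s_l)\Big|\le\sum_l\int_{R_l}|\psi-\psi(s_l)|=o(r^2).\tag{4.1}
$$
The map $\Lambda t=(\sum_lt_{lj}\psi(s_l))_j$ is an isomorphism from $\mathcal T$ onto the $k$-tuples in $\mathbb R^{d+1}$ with sum zero.

*Step 3: connecting the colors.* The lines through the horizontal sides of the squares divide $D$ into $2d+3$ rows. In each row, color depends only on the abscissa $x$. Measure the height $y$ from the bottom in odd rows and from the top in even rows.

Choose $\eta>0$, independently of $t$, so small that every row has height greater than $k\eta$ and has constant color on each of $(0,3k\eta)$ and $(1-3k\eta,1)$. In a row of height $H$, let $U_j$ be the open $j\eta$-neighborhood of the abscissas of color at most $j$, with $U_0=\varnothing$. Define
$$
g_j(x)=\begin{cases}0,&x<(k-j)\eta,\\ H,&x>1-j\eta,\\ H-(k-j)\eta,&\text{otherwise, if }x\in U_j,\\ j\eta,&\text{otherwise, if }x\notin U_j.\end{cases}
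$$
Then $g_0=0$ and $g_k=H$. The difference $g_j-g_{j-1}$ is at least $\eta$ for $(k-j)\eta<x<1-(j-1)\eta$, and it vanishes outside the closure of this interval.

Since $\overline{U_{j-1}}\subseteq U_j$, the functions $g_{j-1}$ and $g_j$ never jump at the same point. So the lane $\{g_{j-1}<y<g_j\}$ is a chain of rectangles in which consecutive rectangles share a segment. It touches the side $y=0$ over $((k-j)\eta,(k-j+1)\eta)$, and the side $y=H$ over $(1-j\eta,1-(j-1)\eta)$. Adjacent rows meet along sides of the same type, so their $j$-th lanes also share a segment.

Let $A_j(t)$ be the interior of the closure of the union of the $j$-th lanes. These sets are disjoint connected polygons, and they cover $D$ up to finitely many segments. A square adds at most three boundary points to the abscissas of color at most $j$, and taking a neighborhood does not increase their number. By Step 1, $A_j(t)$ consists of $O_d(\log k)$ rectangles with disjoint interiors, so it has $O_d(\log k)$ sides.

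The endpoints of the color intervals are continuous in $t$, so $\nu(A_j(t))$ is continuous. The sets $A_j(t)$ and $E_j(t)$ differ only within distance $k\eta$ of row boundaries and color changes. This exceptional set has area $O(\eta)$, uniformly in $t$.

*Step 4: exact correction.* Put
$$
\Psi(t)=r^{-2}\Lambda^{-1}\big(\nu(A_j(t))-p_j\nu(D)\big)_j .
$$
By (4.1) and the integrability of $\psi$, we may choose first $r$ and then $\eta$ so that $|\Psi(t)-t|\le\delta/2$ for $|t|\le\delta$. If $|\tau|\le\delta/2$, the map $t\mapsto t-\Psi(t)+\tau$ sends this ball into itself. Brouwer's theorem gives $t$ with $\Psi(t)=\tau$. Take $\tau=r^{-2}\Lambda^{-1}((0,\varepsilon p_jv_j))_j$ with $\varepsilon$ small. $\blacksquare$

**Corollary 4.2.** If $d=2$ and $k\ge3$, these zonings attain every $\rho^*\in[-1,1]$.

*Proof.* Give the space $\{x\in\mathbb R^k:\sum p_jx_j=0\}$ the inner product $\sum p_jx_jy_j$. Its dimension is at least two, so it contains unit vectors $x,y$ with inner product $\rho^*$. Apply Theorem 4.1 with $v_j=(x_j,y_j)$ and $\varepsilon>0$. $\blacksquare$

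## 5 Data-dependent zonings: convex zones

### 5.1 Hierarchical power diagrams

Call the division in (S2) the **splitting of $L$ with sites $a$**. The distance between two sets is the $\mu$-measure of their symmetric difference. For labeled families we add these distances.

**Lemma 5.1 (stability).** The splitting is unique up to $\mu$-null sets and depends continuously on $(L,a)$. If $\mu$ has a bounded density, the dependence is locally Lipschitz.

*Proof.* We first use an estimate of the kind proved by Bansil & Kitagawa (2022). Fix $(L,a)$ and consider arbitrary offsets $c,c'$, with cell masses $m_i,m_i'$. Order the indices so that $c_i'-c_i$ is non-decreasing. On passing from $c$ to $c'$, a point can move only to a cell of larger index. The mass leaving the first $j$ cells is therefore $\sum_{i\le j}(m_i-m_i')$. So the total mass that moves is at most $n\sum_i|m_i-m_i'|$. This proves uniqueness.

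Now change $(L,a)$ to $(L',a')$ while keeping the offsets. Membership changes only in $L\triangle L'$ and in $\binom n2$ strips of width $O(|a-a'|/\min_{i\ne j}|a_i-a_j|)$. By the first paragraph, restoring equal masses costs at most a constant times the mass of these sets. Both remaining claims follow. $\blacksquare$

Given $k=n_1\cdots n_r$ with all $n_i\ge2$, split $L$ into $n_1$ cells, split each cell into $n_2$ cells using its own sites, and continue. Let $\mathcal H_k(L)$ be the set of all zonings obtained from all such factorizations. Their zones are convex and have equal mass. For $L=D$ they are polygons. By Lemma 5.1, the zone means are continuous in the sites.

**Lemma 5.2 (two curves).** Let $\gamma_1,\gamma_2$ be closed curves in $\mathbb C$, and let $\sigma\in\mathbb C$. If $\sigma+\gamma_1(\theta_1)+\gamma_2(\theta_2)$ never vanishes, its winding number is zero in at least one variable.

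*Proof.* The curves $\sigma+\gamma_1$ and $-\gamma_2$ are disjoint. The two winding numbers are those of each curve about any point of the other. A rightmost point of their union lies on one curve and in the unbounded complementary component of the other. $\blacksquare$

### 5.2 Prescribing the zonal covariance up to scale

**Theorem 5.3 (convex zonings with prescribed covariance shape).** Let $Z\in L^1(\mu;\mathbb R^2)$, let $k\ge3$, and let $S\ne0$ be a positive semi-definite $2\times2$ matrix. Some zoning in $\mathcal H_k(D)$ has $\Sigma_B=tS$ with $t\ge0$.

*Proof.* If $S$ has rank one, let $b$ span its kernel. For prime $n$, apply (S3) to the centered cell means of $b\cdot Z$. This gives a splitting in which those means are equal. Iterating over the prime factors of $k$ gives $\Sigma_Bb=0$, as required.

Otherwise, replace $Z$ by $S^{-1/2}Z$ and assume $S=I$. Identify $Z$ with $X+iY$. For $P\in\mathcal H_k(L)$ put
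$$
\Phi_L(P)=\frac1k\sum_j(\bar z_j-\bar z_L)^2\in\mathbb C,
$$
where $\bar z_L$ is the mean over $L$. Since $\Phi_D=B_X-B_Y+2iC_B$, we need a zero of $\Phi_D$. Call $k$ **good** if $\Phi_L$ has a zero on $\mathcal H_k(L)$ for every convex $L$ of positive mass.

*Step 1: products of good numbers are good.* Suppose $P'$ has zones $L_1,\dots,L_m$, and $P$ is obtained by dividing each $L_i$ according to $P_i\in\mathcal H_n(L_i)$. Expanding the squares gives
$$
\Phi_L(P)=\Phi_L(P')+\frac1m\sum_i\Phi_{L_i}(P_i).\tag{5.1}
$$
If $m$ and $n$ are good, every term on the right can be made zero.

*Step 2: odd primes are good.* Suppose, for some $n$, that $\Phi_L$ has no zero on $\mathcal H_n(L)$. Single splittings then define a continuous map $F_n/S_n\to\mathbb C\setminus\{0\}$. By (S4), all counterclockwise half-twists have the same winding number $\kappa$. A braid inducing the permutation $\sigma$ therefore has winding number congruent modulo $2$ to $\kappa$ times the parity of $\sigma$. Consequently $\Phi_L$ has a continuous square root $R$ on $F_n$, and
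$$
R(\sigma a)=(\operatorname{sgn}\sigma)^\kappa R(a).
$$
Consider the map
$$
a\longmapsto\Big(\operatorname{Re}\frac{\bar z_j-\bar z_L}{R(a)}\Big)_{j\le n}\in W_n.\tag{5.2}
$$
The squares of the $n$ quotients average to $1$, so the quotients are not all purely imaginary. Thus (5.2) has no zero. It is equivariant under even permutations, and under all permutations if $\kappa$ is even. For an odd prime $n$, an $n$-cycle is even, and this contradicts (S3).

*Step 3: four is good.* Suppose not. By Step 2 and (S3), it is enough to show that $\kappa=0$. Let $e=(1,0)$ and $u(\theta)=(\cos\theta,\sin\theta)$. For small $\varepsilon>0$ use the sites
$$
a_{1,2}=-e\pm\varepsilon u(\theta_1),\qquad a_{3,4}=e\pm\varepsilon u(\theta_2).
$$
The resulting function $\Phi^\varepsilon$ on $(\mathbb R/\pi\mathbb Z)^2$ has winding number $\kappa$ in each variable.

Let $P(\theta_1,\theta_2)\in\mathcal H_4(L)$ be obtained by halving $L$ with a vertical line and then halving the two parts with lines normal to $u(\theta_1)$ and $u(\theta_2)$. We claim that $\Phi^\varepsilon\to\Phi_L(P(\cdot,\cdot))$ uniformly as $\varepsilon\to0$.

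Take any sequence along which $\varepsilon\to0$ and the angles converge to $(\theta_1,\theta_2)$. The six lines separating pairs of cells all meet $D$, so they converge along a subsequence. The cell indicators then converge almost everywhere to those of an equal-mass partition. In the limit, each of cells $1,2$ lies to the left of each of cells $3,4$, separated by a vertical line. Hence one vertical line separates the two pairs. Within the pairs, the separating lines have normals $u(\theta_1)$ and $u(\theta_2)$. By uniqueness in Lemma 5.1, the limit is $P(\theta_1,\theta_2)$. This proves the claim.

The limit function has no zero, so it too has winding number $\kappa$ in both variables. By (5.1), it has the form in Lemma 5.2. Hence $\kappa=0$.

*Step 4: if $m\ge3$ is good, so is $2m$.* Choose $P\in\mathcal H_m(L)$ with $\Phi_L(P)=0$, and suppose $\Phi_L$ has no zero on $\mathcal H_{2m}(L)$. Halve zone $i$ of $P$ with a line normal to $u(\theta)$. The halves have means $\bar z_i\pm b_i(\theta)$, where $b_i$ is continuous and $b_i(\theta+\pi)=-b_i(\theta)$. Thus the closed curve $\gamma_i=b_i^2$, parametrized by $\mathbb R/\pi\mathbb Z$, either passes through $0$ or has odd winding number about $0$.

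By (5.1), the function $\sum_i\gamma_i(\theta_i)$ never vanishes. Let $\kappa_i$ be its winding number in $\theta_i$. We show that every $\kappa_i$ is zero. The last splitting that produced zone $i$ also produced another zone $i'$. Move the sites of that splitting along a path that exchanges the sites of $i$ and $i'$. Along this path $\Phi_L$ remains non-zero on all the halved zonings. We obtain a zero-free homotopy to the same function with $\theta_i$ and $\theta_{i'}$ interchanged. So $\kappa_i=\kappa_{i'}$, and both vanish by Lemma 5.2.

Now start with points $w_1=\dots=w_m=0$, and call $i$ *free* if $w_i$ is not on $\gamma_i$. While two indices are free, move their points in opposite directions at equal speed until one meets its curve. This must happen, because the winding number of $\gamma_i$ about a free $w_i$ stays odd, whereas it is zero far away. The sum of the $w_i$ remains zero, and the process ends with at most one free index.

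If none is free, $\sum_i\gamma_i(\theta_i)$ has a zero. If only $i$ is free, then $w_i=-\sum_{j\ne i}\gamma_j(\theta_j)$ for some angles. In that case $\kappa_i$ is the winding number of $\gamma_i$ about $w_i$, which is odd. Both cases are contradictions.

Every $k\ge3$ arises by repeated doubling from $4$ or from a product of odd primes. Hence every such $k$ is good. $\blacksquare$

### 5.3 Generic data

It remains to exclude $t=0$.

**Theorem 5.4 (indeterminacy for convex zones).** Let $\mu$ have a bounded density. There is a dense $G_\delta$ set $\mathcal R\subset L^2(\mu;\mathbb R^2)$ with the following property. For every $Z\in\mathcal R$, every $k\ge3$ and every positive semi-definite $S\ne0$, some zoning into $k$ convex polygons of weight $1/k$ has $\Sigma_B=tS$ with $t>0$.

Moreover, for each $k$ there is $N=N(\mu,k)$ such that, for every bounded $Z$, the conclusion for this $k$ holds for $Z+H$ for Lebesgue-almost every pair $H$ of polynomials of degree at most $N$.

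*Proof.* For an equal-weight convex zoning $P$, let $T_PZ=(\bar z_j-\mathbb EZ)_j\in W_k^2$. The target space has dimension $2k-2$. Let
$$
\mathcal B_k=\{Z:T_PZ=0\text{ for some }P\in\mathcal H_k(D)\}.
$$
Outside $\mathcal B_k$, Theorem 5.3 gives $t>0$.

A splitting into $n$ cells is unchanged by a common translation or positive dilation of its sites. It is therefore parametrized by a manifold of dimension $2n-3$. The numbers $n-1$, summed over all splittings in a hierarchy, total $k-1$. So $\mathcal H_k(D)$ is a finite union of locally Lipschitz images of manifolds of dimension at most $2k-3$.

Each $T_P$ is onto, as functions constant on zones show. Polynomials are dense in $L^2(\mu)$, so $T_P$ is already onto on pairs of polynomials of some bounded degree. This persists for nearby $P$. Equal-weight convex $k$-zonings form a compact set, by the Blaschke selection theorem. Hence one degree $N$ works for all $P$. Let $\mathcal V$ be the corresponding space of pairs of polynomials.

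Fix a bounded $Z$. Near any given parameter value, write $\mathcal V=\mathcal V_1\oplus\mathcal V_2$ with $T_P|_{\mathcal V_1}$ invertible. The solutions $H\in\mathcal V$ of $T_P(Z+H)=0$ are
$$
H=H_2-(T_P|_{\mathcal V_1})^{-1}T_P(Z+H_2),\qquad H_2\in\mathcal V_2 .
$$
By Lemma 5.1, this is a locally Lipschitz function of at most $(2k-3)+\dim\mathcal V_2=\dim\mathcal V-1$ real parameters. Its image is null in $\mathcal V$. A countable cover of the parameter manifolds proves the last assertion.

Bounded functions are dense in $L^2$, so $\mathcal B_k$ has empty interior. Restricting the parameters to a compact set gives a closed subset of $\mathcal B_k$, so $\mathcal B_k$ is an $F_\sigma$ set. By Baire's theorem, the complement $\mathcal R$ of $\bigcup_k\mathcal B_k$ is a dense $G_\delta$. $\blacksquare$

Taking $S=\begin{pmatrix}1&\rho^*\beta\\\rho^*\beta&\beta^2\end{pmatrix}$ with $\beta>0$ proves (A2).

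### 5.4 The role of the hypotheses

**Example 5.5 (arbitrary weights are not allowed).** Let $\mu$ be uniform, let $p_1>1/2$, and put $r=(p_1-1/2)/2$. A convex subset of $D$ that misses a point within distance $r$ of the center has area at most $1/2+\sqrt2\,r<p_1$. So zone $1$ always contains the central disc of radius $r$.

If $X_0$ is the indicator of that disc, $B_{X_0}$ has a positive lower bound over all convex zonings with these weights. Aggregation is an $L^2$ contraction. Hence, for all $(X,Y)$ in a neighborhood of $(X_0,X_0)$, every such zoning has $\rho_B>0$.

**Example 5.6 (exceptional data exist).** We use coordinates in which $D$ is a large square. Let $\mu$ be uniform on the union of $J_1=[0,1]^2$ and $J_2=[8k+1,8k+2]\times[0,1]$. Let $E$ be the bottom strip of $J_2$ of height $1/(8k)$. Take $X=\mathbf 1_{J_2}$, and take a non-zero $H$ supported in $E$ with mean zero and $|H|\le1$.

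Consider an equal-weight convex $k$-zoning. If all $\bar x_j$ lie in $[1/4,3/4]$, each zone has area at least $1/(2k)$ in each $J_i$. Suppose two zones meet $E$ in positive area. A line separating them meets both $E$ and $J_1$, so its slope is at most $1/(8k)$ in absolute value. The area of $J_2$ below it is then at most $1/(4k)$, a contradiction. Thus $B_H=0$ in this case.

Otherwise $B_X\ge1/(16k)$, while $B_H\le1$. In both cases $B_H\le16kB_X$. For $0<\varepsilon<1/(4\sqrt k)$, the non-degenerate pair $(X,X+\varepsilon H)$ therefore has $C_B\ge(1-4\sqrt k\,\varepsilon)B_X$. Its zonal correlation is positive whenever it is defined.

## 6 Data-independent zones: single shapes

### 6.1 Local rigidity

A convex body is a compact convex set with non-empty interior. Convex bodies carry the Hausdorff metric. In this metric each $Q_f$ is continuous, and strictly convex bodies are dense.

Let $K$ be strictly convex, and let $x\ne y$ lie on $\partial K$. Moving supporting hyperplanes slightly inward cuts off disjoint caps $E,F$ of positive volume that shrink to $x,y$. The sets $K\setminus E$, $K\setminus F$ and $K\setminus(E\cup F)$ are convex bodies tending to $K$. For continuous even $f$,
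$$
Q_f(K)-Q_f(K\setminus E)=2|E|\Big(\int_Kf(x-t)\,dt+o(1)\Big),\tag{6.1}
$$
$$
\begin{aligned}
&Q_f(K)-Q_f(K\setminus E)-Q_f(K\setminus F)+Q_f(K\setminus(E\cup F))\\
&\qquad=2\int_E\int_Ff(s-t)\,ds\,dt=2|E||F|\big(f(x-y)+o(1)\big).
\end{aligned}\tag{6.2}
$$

**Lemma 6.1.** Let $q\ge2$.

(a) Every convex body satisfies $\partial K-\partial K=K-K$.

(b) If $Q_f=0$ on an open set $\mathcal U$ of convex bodies, then $f=0$ on $K-K$ for every $K\in\mathcal U$.

(c) The admissible bodies form a dense open set.

*Proof.* (a) If $h\in K-K$, then $K$ and $K+h$ intersect. Their boundaries are connected. If the boundaries were disjoint, one body would lie in the interior of the other, which is impossible since the volumes are equal.

(b) For strictly convex $K$, use (6.2), continuity of $f$ and (a). Approximation gives the general case.

(c) Since $C_1(0),C_2(0)>0$, part (b) shows that the closed sets $\{Q_1=0\}$ and $\{Q_2=0\}$ have empty interior. $\blacksquare$

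**Theorem 6.2 (local rigidity).** Let $q\ge2$, and let $\mathcal U$ be a non-empty open set of convex bodies. If $\rho(K)=\rho_0$ for all admissible $K\in\mathcal U$, then $\rho_0=\rho$, and (3.1) holds on $K-K$ for every $K\in\mathcal U$.

*Proof.* If $\rho_0=0$, apply Lemma 6.1(b) to $C_\times$. Otherwise, on the admissible members of $\mathcal U$,
$$
\log Q_1+\log Q_2-2\log Q_0=0.\tag{6.3}
$$
Fix an admissible strictly convex $K\in\mathcal U$. For $i=0,1,2$ write $Q_i=Q_i(K)$, and put
$$
u_i(x)=\frac1{Q_i}\int_KC_i(x-t)\,dt,\qquad N=\frac{C_1}{Q_1}+\frac{C_2}{Q_2}-\frac{2C_0}{Q_0}.
$$

*Step 1: one cap.* By (6.1), removing $E$ changes $\log Q_i$ by $-2|E|(u_i(x)+o(1))$. So (6.3) gives $u_1+u_2=2u_0$ on $\partial K$.

*Step 2: two caps.* Let $\alpha$ and $\beta$ be the decreases in $Q_i$ caused by removing $E$ and $F$ separately. Let $\gamma$ be the quantity (6.2) for $f=C_i$. Then
$$
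\frac{Q_i(K)\,Q_i(K\setminus(E\cup F))}{Q_i(K\setminus E)\,Q_i(K\setminus F)}=1+\frac{Q_i\gamma-\alpha\beta}{(Q_i-\alpha)(Q_i-\beta)}.
$$
By (6.1) and (6.2), the logarithm of this ratio is
$$
2|E||F|\Big(\frac{C_i(x-y)}{Q_i}-2u_i(x)u_i(y)+o(1)\Big).
$$
Combine these expansions according to (6.3) and substitute $u_0=(u_1+u_2)/2$. With $m=u_1-u_2$, the result is
$$
N(x-y)=m(x)m(y)\qquad(x,y\in\partial K).\tag{6.4}
$$
The case $x=y$ follows by continuity.

*Step 3: $N$ vanishes on $K-K$.* By (6.4), $m^2=N(0)$ on $\partial K$. Since $\partial K$ is connected, $m$ is constant there. By Lemma 6.1(a), $N$ is constant on $K-K$. But $Q_N(K)=1+1-2=0$, so this constant is zero. Multiplying $N$ by $Q_0$ gives
$$
t(K)\,C_1+t(K)^{-1}C_2=2C_0\quad\text{on }K-K,\qquad t(K)=\sqrt{Q_2(K)/Q_1(K)}.\tag{6.5}
$$

*Step 4: proportionality.* At lag zero, (6.5) is a quadratic equation for $t(K)$ whose coefficients do not depend on $K$. By density and continuity, $t$ takes at most two values on the admissible members of $\mathcal U$. It is therefore locally constant.

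Near $K$ we thus have $Q_{C_2-t^2C_1}=0$ with $t=t(K)$. Lemma 6.1(b) gives $C_2=t^2C_1$ on $K-K$, and in particular $t^2=\lambda$. By (6.5), $C_\times=\rho_0\sqrt\lambda\,C_1$ on $K-K$. Lag zero gives $\rho_0=\rho$. Admissible strictly convex bodies are dense in $\mathcal U$, so the conclusion extends to all its members. $\blacksquare$

**Corollary 6.3 (deviating zones are dense).** Let $q\ge2$, and suppose (3.1) fails at a lag $h$. Among convex bodies with $h\in\operatorname{int}(K-K)$, those that are admissible and have $\rho(K)\ne\rho$ form a dense open set. In particular, such bodies exist arbitrarily close to every ball of diameter greater than $|h|$.

*Proof.* Openness follows from continuity. If density failed, Theorem 6.2 would give (3.1) at $h$. $\blacksquare$

### 6.2 Parallelepipeds

Parallelepipeds form a finite-parameter family, and each is the cell of a lattice grid.

**Theorem 6.4 (lattice cells suffice).** Let $q\ge2$. If $\rho(K)=\rho_0$ for all admissible parallelepipeds $K$, then $\rho_0=\rho$ and (3.1) holds at every lag.

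*Proof.* *Step 1: reduction to a line.* Let $T,T_1,\dots,T_q$ be independent with density $1-|t|$ on $[-1,1]$. For $K=M[0,1]^q$,
$$
Q_f(K)/|K|^2=\mathbb Ef\big(M(T_1,\dots,T_q)^\top\big).
$$
By continuity, (3.2) extends in this normalized form to singular $M$. Taking $M=0$ gives $\rho_0=\rho$.

Fix a unit vector $e$, and write $f(t)$ for $f(te)$. Take $M$ with columns $ue,ve,0,\dots,0$, and define
$$
m_f(u,v)=\mathbb Ef(uT_1+vT_2),\qquad \varphi_f(u)=\int_0^u(u-t)f(t)\,dt .
$$
The function $\varphi_f$ is even and $\varphi_f''=f$. Integration by parts gives $u^2\,\mathbb Ef(uT+y)=\varphi_f(y+u)+\varphi_f(y-u)-2\varphi_f(y)$. Hence
$$
\tfrac12u^2m_f(u,v)=\mathbb E\big[\varphi_f(u+vT)-\varphi_f(vT)\big].\tag{6.6}
$$
If $\rho_0=0$, setting $v=0$ gives $\varphi_{C_\times}=0$, so $C_\times=0$ on the line.

Otherwise, rescale the fields so that $C_i(0)=1$ for $i=0,1,2$, and write $m_i,\varphi_i$ for the functions attached to $C_i$. We know that $m_0=\sqrt{m_1m_2}$, and in particular $\varphi_0=\sqrt{\varphi_1\varphi_2}$. It suffices to prove $\varphi_1=\varphi_2$.

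*Step 2: a differential equation.* Since $\varphi_i(u)\sim u^2/2$ at zero, there is a maximal interval $(0,u_*)$ on which $\varphi_1$ and $\varphi_2$ are positive. On it write
$$
\varphi_1=\varphi_0e^{w},\qquad\varphi_2=\varphi_0e^{-w}.
$$
Then $w$ is $C^2$ and $w(0+)=0$. As $\mathbb ET^2=1/6$, the right side of (6.6) for $f=C_i$ equals
$$
\varphi_i(u)+\tfrac1{12}v^2\big(\varphi_i''(u)-1\big)+o(v^2)\qquad(v\to0).
$$
Comparing coefficients of $v^2$ in $\log m_1+\log m_2=2\log m_0$ gives
$$
\frac{\varphi_1''-1}{\varphi_1}+\frac{\varphi_2''-1}{\varphi_2}=2\,\frac{\varphi_0''-1}{\varphi_0}.
$$
Direct differentiation shows that $\varphi_1''/\varphi_1+\varphi_2''/\varphi_2-2\varphi_0''/\varphi_0=2(w')^2$. Therefore
$$
|w'|=\frac{2|\sinh(w/2)|}{\sqrt{2\varphi_0}}.\tag{6.7}
$$
By Grönwall's inequality, $w$ vanishes either everywhere or nowhere on $(0,u_*)$.

*Step 3: $w$ vanishes.* Suppose $w$ has no zero. Then $w'$ has none, and $|w|$ is increasing because $w(0+)=0$. By (6.7), $uw'(u)/w(u)\to1$ as $u\downarrow0$. Integrating, we get $w(\tau u)/w(\tau)\to u$ as $\tau\downarrow0$. By monotonicity, this convergence is bounded for $0<u\le2$.

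Put $f=(C_1-C_2)/2$ and $g=(C_1+C_2)/2-C_0$. Then $\varphi_f=\varphi_0\sinh w$ and $\varphi_g=\varphi_0(\cosh w-1)$. So, boundedly for $|u|\le2$,
$$
\frac{\varphi_f(\tau u)}{\tau^2w(\tau)}\to\frac{|u|^3}2,\qquad\frac{\varphi_g(\tau u)}{\tau^2w(\tau)^2}\to\frac{u^4}4 .
$$
By (6.6) and dominated convergence,
$$
\frac{m_f(\tau,\tau)}{w(\tau)}\to\mathbb E\big[(1+T)^3-|T|^3\big]=\frac32-\frac1{10}=\frac75,
$$
$$
\frac{m_g(\tau,\tau)}{w(\tau)^2}\to\frac12\,\mathbb E\big[(1+T)^4-T^4\big]=1 .
$$
The identity $m_0^2=m_1m_2$ is equivalent to $m_f^2=m_g(2m_0+m_g)$. Dividing by $w(\tau)^2$ and letting $\tau\downarrow0$ gives $49/25=2$, a contradiction. Hence $\varphi_1=\varphi_2$ on $(0,u_*)$.

*Step 4: all lags.* If $u_*<\infty$, then $\varphi_1(u_*)=\varphi_2(u_*)=0$. For $i=1,2$, let $\sigma_i$ be the spectral measure of $C_i$ on the line. Then
$$
0=\varphi_i(u_*)=\int\frac{1-\cos u_*\omega}{\omega^2}\,\sigma_i(d\omega),
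$$
with the integrand extended continuously at zero. So $\cos u_*\omega=1$ almost everywhere for $\sigma_i$, and $C_i$ has period $u_*$. Since $C_1=C_2$ on $[0,u_*]$, they agree on the whole line. The direction $e$ was arbitrary. $\blacksquare$

### 6.3 Failure in dimension one

**Proposition 6.5.** Let $0<|\rho_0|<1$. There are stationary fields on $\mathbb R$ with $\rho(K)=\rho=\rho_0$ for every interval $K$ that do not satisfy the intrinsic correlation condition. In every dimension, the same is true with axis-parallel boxes in place of intervals.

*Proof.* Let $f(h)=e^{-|h|}$ and $\varphi(h)=|h|-1+e^{-|h|}$, so that $\varphi''=f$. Choose a non-zero even function $w\in C_c^\infty(\mathbb R\setminus\{0\})$, and put
$$
C_1=(\varphi e^{\varepsilon w})'',\qquad C_2=(\varphi e^{-\varepsilon w})''.
$$
Each $C_i-f$ is smooth, is supported in $\operatorname{supp}w$, and has $C^2$ norm $O(\varepsilon)$. Its Fourier transform is therefore $O(\varepsilon/(1+\omega^2))$. The transform of $f$ is $2/(1+\omega^2)$. So $C_i-|\rho_0|f$ is a covariance function for small $\varepsilon>0$.

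Take independent centered stationary fields $U,N_1,N_2$ with covariances $|\rho_0|f$, $C_1-|\rho_0|f$ and $C_2-|\rho_0|f$. Put $X=U+N_1$ and $Y=\operatorname{sgn}(\rho_0)U+N_2$. For an interval of length $u$,
$$
Q_1=2\varphi(u)e^{\varepsilon w(u)},\qquad Q_2=2\varphi(u)e^{-\varepsilon w(u)},\qquad Q_\times=2\rho_0\varphi(u).
$$
Thus $\rho(K)=\rho_0$. Also $C_1(0)=C_2(0)=1$ and $\rho=\rho_0$, but $C_1\ne C_2$. For boxes in $\mathbb R^q$, let the fields depend on the first coordinate only. $\blacksquare$

### 6.4 Non-stationary fields

Let $\Omega\subseteq\mathbb R^q$ be open and convex, with $q\ge2$. Let $X,Y$ be mean-square continuous on $\Omega$, with everywhere positive variances. Now $C_1(s,t)$ and $C_2(s,t)$ denote their covariance kernels, and $C_\times(s,t)$ denotes the symmetrized cross-covariance kernel. The quantities $Q_i$ are the corresponding double integrals.

**Theorem 6.6 (invariance without stationarity).** Let $\rho_0\ne0$. Then $\rho(K)=\rho_0$ for all admissible convex bodies $K\subset\Omega$ if and only if at least one of the following holds.

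(a) For some constant $\lambda>0$, $C_2=\lambda C_1$ and $C_\times=\rho_0\sqrt\lambda\,C_1$ on $\Omega\times\Omega$.

(b) $X(s)=a(s)\xi$ and $Y(s)=b(s)\zeta$ in mean square, where $a,b$ are positive continuous functions and $\xi,\zeta$ are random variables with correlation $\rho_0$.

*Proof.* Sufficiency follows by substitution. For necessity, regard $Q_i$ as a quadratic form on signed measures. Shrinking $K$ to a point in (3.2) gives $C_0(s,s)=\sqrt{C_1(s,s)C_2(s,s)}>0$.

Parametrize a segment $[x,y]\subset\Omega$ by $t\in[0,1]$, and let $g$ be positive, continuous and concave. The solid of revolution about the segment with radius $\varepsilon g^{1/(q-1)}$ is convex. Letting $\varepsilon\to0$ shows that $Q_0^2=Q_1Q_2$ holds for the measure $g\,dt$.

For any smooth $\psi$, this applies to $g=1+t(1-t)+\tau\psi$ when $|\tau|$ is small. Comparing coefficients of $\tau^4$ gives the identity for $\psi\,dt$. Weak approximation then gives it for $\alpha\delta_x+\beta\delta_y$, for all real $\alpha,\beta$. We thus have three binary quadratic forms with $Q_0^2=Q_1Q_2$.

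If $Q_1$ or $Q_2$ is positive definite, it is irreducible over $\mathbb R$ and divides $Q_0$. The three forms are then proportional. Otherwise $Q_1=\ell_1^2$, $Q_2=\ell_2^2$ and $Q_0=\ell_1\ell_2$ for linear forms $\ell_1,\ell_2$. Their corresponding coefficients have equal signs, because $C_0$ is positive on the diagonal.

Put $\lambda(s)=C_2(s,s)/C_1(s,s)$. If $\lambda(x)=\lambda(y)$, both alternatives give $Q_2=\lambda(x)Q_1$ and $Q_0=\sqrt{\lambda(x)}\,Q_1$. So (a) holds when $\lambda$ is constant.

If $\lambda(x)\ne\lambda(y)$, the second alternative must occur. Then $X(x),X(y)$ are linearly dependent, and so are $Y(x),Y(y)$. When $\lambda$ is not constant, any two points either have different values of $\lambda$ or both differ in value from a third point. Hence all $X(s)$ are multiples of one variable $\xi$, and all $Y(s)$ are multiples of one variable $\zeta$. The multipliers are continuous and non-zero, so they can be taken positive. Any zone then gives $\operatorname{Corr}(\xi,\zeta)=\rho_0$, which is (b). $\blacksquare$

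## 7 Discussion

### 7.1 Main contributions

The zoning effect does not depend on complicated boundaries. Connected polygons whose number of sides is bounded independently of the data attain every correlation exactly. For generic data, convex zones of equal weight already do so. The characterization of scale invariance likewise needs only simple shapes, and single connected shapes suffice exactly when $q\ge2$.

### 7.2 Implications for spatial analysis

Requiring convex zones of equal population does not protect a correlation from boundaries chosen after seeing the data. Such zones may be long, so this agrees with the error bound for small zones in Huang (2026).

For zones fixed in advance in the plane, every failure of the intrinsic correlation condition changes the correlation on some lattice grid. Grids with fixed axes may all miss it, even when every cell size and aspect ratio is examined.

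### 7.3 Limitations

**Existence only.** The zoning theorems assume a density. They give no algorithm and no uniform lower bound on the zonal variances.

**Intermediate cases.** We do not determine all weight vectors for which (A2) holds. We also do not know whether rectangles of all orientations can replace parallelograms in (C1).

**Population moments.** Section 6 concerns correlations under the law of the fields. It does not quantify their estimation from one realization.

## Use of generative AI

This paper, including its proofs, was written by Claude (Anthropic), a large language model. No result relies on numerical computation.
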